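\documentclass[prx,twocolumn,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\SW}{\mathrm{SWAP}}

\begin{document}

\title{Near-optimal separations in measurement learning with and without post-measurement states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state left behind by a quantum measurement can make that measurement much easier to characterize. Liu, Ye, Cai and Eisert exhibited a property of measurements in dimension $d$ that takes $O(1)$ queries to estimate with post-measurement states and $\Omega(\sqrt d)$ queries without them. We determine how large such a gap can be. For $k$-outcome measurements and every $\gamma>0$, we give a task that takes $O(1)$ queries with post-measurement states and $\Omega((kd^2)^{1-\gamma})$ queries without them, even for adaptive protocols with unlimited quantum memory. For $d$ outcomes, this raises the exponent from $1/2$ to $3-\gamma$. The new exponent is optimal, since $\widetilde O(kd^2)$ destructive queries simulate any constant number of L\"uders queries. We also settle the original problem of estimating sharpness from classical outcomes: it takes $\Theta(d/\sqrt{\log d})$ queries in general and $\Theta(d)$ queries without adaptivity.
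\end{abstract}

\maketitle

\section{Introduction}

The cost of learning about a quantum system depends on the kind of access the learner has. For states and channels, quantum memory can lower this cost exponentially in the number of qubits~\cite{ACQ,CCHL}. For measurements, a further question is whether the device returns the measured system or destroys it. Eid and Quintino~\cite{EQ} studied this question for single-shot discrimination. Liu, Ye, Cai and Eisert~\cite{LYCE} studied it for query complexity. They proved that telling a random basis measurement in dimension $d$ from a random number generator takes $\Theta(\sqrt d)$ queries from outcomes alone, and $O(1)$ queries with post-measurement states. An $\Omega(\sqrt d)$ bound for estimating sharpness follows. This is far below the cost of detector tomography~\cite{ZRK,MB}, which leaves two questions. How large can the advantage of post-measurement states be? What does sharpness estimation really cost?

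In this work, we answer the first question up to polylogarithmic factors and the second up to a constant factor (Table~\ref{tab}). We show that estimating how much a $k$-outcome measurement disturbs its input takes almost $kd^2$ queries from outcomes alone, which is about the number of parameters of the measurement. With post-measurement states, the cost does not depend on $k$ or $d$. For sharpness, the answer is $\Theta(d/\sqrt{\ln d})$, and reaching it requires adaptivity.

The closest techniques come from state learning. Acharya \emph{et al.}~\cite{AISW} found the copy complexity of integer R\'enyi entropies, and Fanizza, O'Donnell and Wadhwa~\cite{FOW} proved a $d^{2-\gamma}$ bound for spectrum estimation. Bounds on copies of a state apply to protocols that prepare Choi states, but not to protocols that choose their probes adaptively. For the latter, Ghosh, Jackson and Datta~\cite{GJD} proved a bound linear in the input dimension for testing the depolarizing channel in diamond distance. Their alternative differs from the null on one input direction, so it barely changes the averaged properties studied here. Our interpolation follows Liu's lower bound for single-copy estimation of state moments~\cite{Liu}, which uses Gaussian ensembles along a cosine path, sums over cycles, and a random labelling of the rounds. That argument concerns classical measurement records. Our main new ingredient is an entropy bound that controls the cycle sums when the probes are entangled and adaptively chosen.

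\begin{table}[b]
\caption{Queries needed from classical outcomes at small constant error. Each task takes $O(1)$ queries with post-measurement states.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{llll}
Property & Outcomes & Queries & Source\\ \hline
$\cS_2$ & $d$ & $\Omega(\sqrt d)$ & \cite{LYCE}\\
$\cS_2$ & $k\ge2$ & $\Theta(d/\sqrt{\ln d})$ & Thm.~\ref{thm:sharp}\\
$\cS_r$, $r$ even & $2$ & $\widetilde\Theta(d^{2-2/r})$ & Thm.~\ref{thm:hier}\\
$\cG$ & $2\le k\le d^2$ & $\Omega((kd^2)^{1-\gamma})$ & Thm.~\ref{thm:main}\\
any such task & $2\le k\le d^2$ & $O(kd^2\ln^2d)$ & Thm.~\ref{thm:sim}
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Access models and measurement properties}

Let $\{M_i\}_{i=1}^k$ be an unknown POVM on $\mathbb C^d$. An \emph{outcome query} consumes a probe $\rho$ and returns $i$ with probability $\Tr(\rho M_i)$. A \emph{L\"uders query} also returns the probe, in a state proportional to $\sqrt{M_i}\rho\sqrt{M_i}$. Both devices in Ref.~\cite{LYCE} have this form. The L\"uders state is determined by the POVM, so the two kinds of query concern the same unknown object.

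A protocol may keep any quantum memory, entangle it with the probes, and act arbitrarily between queries. It is \emph{parallel} if it prepares all probes before seeing any outcome. It \emph{estimates} a property to error $\epsilon$ if, for every POVM with the given $d$ and $k$, its output is within $\epsilon$ of the true value with probability at least $2/3$. Throughout, $d$ is sufficiently large.

We study the properties
\begin{equation}
\cS_r=\frac1d\sum_i\Tr(M_i^r),\qquad
\cG=\frac1{d^2}\sum_i\big(\mathrm{Tr}\sqrt{M_i}\big)^2 .
\end{equation}
Here $\cS_2$ is the sharpness of Ref.~\cite{LYCE}, and we call $\cS_r$ the sharpness of order $r$. We call $\cG$ the \emph{gentleness}. It is the entanglement fidelity of the L\"uders channel, a standard measure of disturbance~\cite{Ban}.

\section{Near-tomographic lower bound from classical outcomes}

Our main result shows that gentleness is almost as expensive to estimate as the whole measurement.

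\begin{theorem}[Hardness of estimating gentleness]\label{thm:main}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$ and $2\le k\le d^2$, and let $r$ be even with $2\le r\le\ln d$. Any protocol that estimates $\cG$ to error $cr^{-8}$ from outcome queries makes at least
\begin{equation}
\frac{c}{r^6}\left(\frac{kd^2}{\ln d}\right)^{1-1/r}
\end{equation}
queries.
\end{theorem}

The proof is in Appendices~\ref{app:der} and~\ref{app:low}. The hard device picks one of $\lfloor k/2\rfloor$ random observables and performs the corresponding two-outcome measurement. We deform the observables along a path that fixes the first $r-1$ moments of their spectral weights. The derivative of the average acceptance probability along this path reduces to one term of order $r$. For $T$ queries and fixed $r$, we bound that term by a constant times $\sqrt T\,(T\ln d/kd^2)^{(r-1)/2}$. The gentleness, in contrast, changes by an amount independent of $k$ and $d$.

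The same devices show that the higher sharpnesses form a hierarchy.

\begin{theorem}[Sharpness hierarchy]\label{thm:hier}
Fix an even $r\ge2$ and a sufficiently small $\epsilon>0$. For $k=2$, estimating $\cS_r$ to error $\epsilon$ requires $\Omega((d^2/\ln d)^{1-1/r})$ outcome queries, and $O(d^{2-2/r})$ parallel outcome queries suffice.
\end{theorem}

The upper bound is immediate from known results. Querying half of a maximally entangled state prepares $\rho=\bigoplus_iM_i^{\mathsf T}/d$, which satisfies $\Tr(\rho^r)=\cS_r/d^{r-1}$. For a $D$-dimensional state and an integer $r\ge2$, $O(D^{2-2/r})$ copies determine $\Tr(\rho^r)$ to any fixed relative error~\cite{AISW}.

\section{Dimension-free query complexity with post-measurement states}

Both properties are easy to estimate with L\"uders queries. For gentleness, repeat the following test.
\begin{enumerate}
\item Prepare a Haar random pure state $\ket\psi$.
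\item Send it through the device and ignore the outcome.
\item Test whether the returned state is $\ket\psi$.
\end{enumerate}
The test passes with probability
\begin{equation}
\sum_i\E\,|\langle\psi|\sqrt{M_i}|\psi\rangle|^2=\frac{1+d\,\cG}{d+1}.
\end{equation}
Hence $O(\epsilon^{-2})$ queries estimate $\cG$ to error $\epsilon$, with no ancilla and no adaptivity. Likewise, $r$ successive measurements of a maximally mixed state all agree with probability $\cS_r$, so $O(r\epsilon^{-2})$ queries estimate $\cS_r$. The case $r=2$ is the protocol of Ref.~\cite{LYCE}.

Now apply Theorem~\ref{thm:main} with a fixed even $r>1/\gamma$, and then with the largest even $r\le\ln d$.

\begin{corollary}[Separation]\label{cor}
Let $2\le k\le d^2$. For every $\gamma>0$, there is a task that takes $O(1)$ L\"uders queries and $\Omega((kd^2)^{1-\gamma})$ outcome queries. There is also a task that takes $O(\ln^{16}d)$ L\"uders queries and $\Omega(kd^2/\ln^7d)$ outcome queries.
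\end{corollary}

The setting of Ref.~\cite{LYCE} has $k=d$, where the gap becomes $O(1)$ versus $\Omega(d^{3-\gamma})$. No task can do much better, as we show in Appendix~\ref{app:up} by adapting the tomography schemes of Refs.~\cite{PSTW,MB}.

\begin{theorem}[Limit on the separation]\label{thm:sim}
For $k\le d^2$, the output of any protocol with $q$ L\"uders queries can be reproduced to total variation distance $1/100$ using $O(q^2kd^2\ln^2d)$ outcome queries.
\end{theorem}

\section{Certifying a projective measurement}

We return to the problem that motivated Ref.~\cite{LYCE}: checking that a device measures its input instead of generating random numbers. A random basis has so many outcomes that collisions expose it. A projective measurement with two outcomes turns out to be much harder to recognize.

\begin{definition}[Binary distinguishing task]\label{def}
Let $d$ be even. Decide, with error probability at most $1/3$, which of the following equally likely devices is being queried.
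\begin{enumerate}
\item[(i)] A fair coin, with POVM $\{\I/2,\I/2\}$.
\item[(ii)] The measurement $\{P,\I-P\}$, for a fixed Haar random projector $P$ of rank $d/2$.
\end{enumerate}
\end{definition}

The sharpness is $1/2$ in case (i) and $1$ in case (ii), so measuring twice solves this task with $O(1)$ L\"uders queries.

\begin{theorem}[Query complexity of sharpness]\label{thm:sharp}
Fix $0<\epsilon<1/4$. Uniformly in $k\ge2$, estimating $\cS_2$ to error $\epsilon$ takes $\Theta(d/\sqrt{\ln d})$ outcome queries. For parallel protocols, it takes $\Theta(d)$. The task of Definition~\ref{def} has the same complexities.
\end{theorem}

The optimal protocol searches for a biased input. In each of $J=\Theta(\ln d)$ stages, it spends $T/J$ queries on very noisy tomography of the current subspace, and keeps a half of the subspace that appears biased. Each stage adds a bias of order $\sqrt{T/J}/d$, whatever the dimension of the subspace. The total bias $\sqrt{JT}/d$ can be read with $T$ further queries once $T\gtrsim d/\sqrt J$.

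\section{Discussion}

Corollary~\ref{cor} and Theorem~\ref{thm:sim} show that post-measurement states can save essentially the whole cost of detector tomography, and no more. Theorem~\ref{thm:sharp} adds to the picture of Ref.~\cite{LYCE}, in whose task adaptivity brought no gain. For sharpness estimation in general, it saves a factor of order $\sqrt{\ln d}$.

Several questions remain. Our bounds on the largest separation, and on $\cS_r$ for $r\ge4$, match only up to logarithmic factors. We have not optimized the dependence on the error or considered gate complexity. Finally, the devices behind Theorem~\ref{thm:main} are not projective, and we do not know the largest separation for projective measurements alone.

\onecolumngrid
\appendix

\section{Protocols that use only classical outcomes}\label{app:up}

We write $\|\cdot\|$ for the operator or vector norm and $\|\cdot\|_p$ for Schatten norms. The letters $c,C$ denote positive absolute constants. We use two standard estimates.

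\emph{(F1)} If $F$ is $\Lambda$-Lipschitz on $U(D)$ for $\|\cdot\|_2$, then under Haar measure $\Pr[|F-\E F|\ge t]\le2e^{-cDt^2/\Lambda^2}$~\cite[Thm.~5.17]{Meckes}. In particular, $\mathrm{Var}\,F=O(\Lambda^2/D)$. A union bound over a net gives the following consequence. If $H$ is a traceless Hermitian contraction, the compression of $UHU^\dagger$ to a fixed $m$-dimensional subspace has norm at most $C\sqrt{m/D}$, except with probability $e^{-m}$.

\emph{(F2)} Let $V$ be a $d\times N$ matrix, $N\le d$, with independent complex Gaussian entries of variance $1/d$. Then $\|V^\dagger V-\I\|\le C_0\sqrt{N/d}$ except with probability $e^{-N}$, where $C_0\ge1$ is absolute. This follows from \cite[Thm.~4.6.1]{Ver} applied to the real matrix $(\mathrm{Re}\,V,\mathrm{Im}\,V)$.

\subsection{A normal form for protocols}

We identify a Hermitian contraction $H$ with the POVM $(\I\pm H)/2$. Purify a $T$-query protocol, and run it against a dummy device that stores the $t$-th probe in a register $E_t$ and replies with a prescribed sign $x_t$. The result is a unit vector $\Psi_x$ on $E_1\cdots E_TW$, where $W$ is the memory of the protocol. Let $0\le\Pi_x\le\I$ be the accepting effect on $W$. By linearity, the acceptance probability on the true device is
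\begin{equation}\label{eq:f}
f(H)=\E_x\langle\Psi_x|\bigotimes_t(\I+x_tH)\otimes\Pi_x|\Psi_x\rangle
=\E_x\mathrm{Tr}\Big[A_x\bigotimes_t(\I+x_tH)\Big].
\end{equation}
Here $x$ is uniform in $\{\pm1\}^T$, and $0\le A_x\le\Gamma_x:=\mathrm{Tr}_W|\Psi_x\rangle\langle\Psi_x|$.

The family $(\Gamma_x)$ is \emph{causal}: for every $t$, its marginal on $E_1\cdots E_t$ depends only on $x_1,\dots,x_{t-1}$. Conversely, every causal family of states with $0\le A_x\le\Gamma_x$ comes from a protocol~\cite{CDP}. Indeed, purifications of successive marginals are related by isometries on the purifying register, and $A_x$ is induced by an effect on that register. Parallel protocols are those for which $\Gamma_x$ does not depend on $x$.

Cauchy--Schwarz gives $f(H)^2\le f(0)\,\E_x\mathrm{Tr}[\Gamma_x\bigotimes_t(\I+x_tH)^2]$. Average over $x_T,x_{T-1},\dots$ in turn, using causality and $\I+H^2\le(1+\|H\|^2)\I$. This yields
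\begin{equation}\label{eq:change}
f(H)^2\le f(0)\,(1+\|H\|^2)^T .
\end{equation}

\subsection{Gaussian readout and the proof of Theorem~\ref{thm:sim}}

The next lemma is a Poissonized form of the tomography scheme of Ref.~\cite{PSTW}. It uses the random purification channel~\cite{TWZ,PSTW}. For each $n$ and $m$, this channel maps $\sigma^{\otimes n}$ to $\E_U(|v_U\rangle\langle v_U|)^{\otimes n}$ for every state $\sigma$ on $\mathbb C^m$, where $v_U$ is the vectorization of $\sqrt\sigma\,U$ and $U$ is Haar random.

\begin{lemma}[Gaussian readout]\label{lem:read}
With a Poisson number of outcome queries, of mean $\tau$, to a POVM $\{M_i\}$ on $\mathbb C^m$, one can sample $m\times m$ matrices
\begin{equation}
G_i=\sqrt{\tau/m}\,\sqrt{M_i}\,U_i+Z_i .
\end{equation}
The $U_i$ are random unitaries. The entries of the $Z_i$ are standard complex Gaussians, independent of each other and of the $U_i$.
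\end{lemma}

\begin{proof}
Query halves of maximally entangled states. Outcome $i$ leaves the state $M_i^{\mathsf T}/\mathrm{Tr}M_i$, and the numbers of occurrences are independent Poisson variables with means $\lambda_i=\tau\,\mathrm{Tr}M_i/m$. Fix $i$, write $\lambda=\lambda_i$, and turn the $n$ copies obtained into $v^{\otimes n}$ for a random purification $v$. Measure the POVM $(|g\rangle\langle g|)^{\otimes n}\,d\mathsf g/n!$ on the symmetric subspace, where $d\mathsf g$ is the standard Gaussian measure on $\mathbb C^{m^2}$. Averaged over $n$, the density of $g$ with respect to $d\mathsf g$ is
\begin{equation}
e^{-\lambda}\sum_n\frac{\lambda^n|\langle v,g\rangle|^{2n}}{n!^2}
=\E_\theta\exp\big(-\lambda+2\sqrt\lambda\,\mathrm{Re}\langle e^{\mathrm i\theta}v,g\rangle\big).
\end{equation}
This is the law of $\sqrt\lambda e^{\mathrm i\theta}v$ plus standard Gaussian noise. Absorb the phase into the unitary and take the complex conjugate.
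\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Apply Lemma~\ref{lem:read} with $m=d$, and put $K_i=\sqrt{d/\tau}\,G_i$. By (F2), $\|K_i-\sqrt{M_i}U_i\|\le Cd/\sqrt\tau$ for all $i$, except with probability $ke^{-d}$. For Hermitian $A,B$ and $p\ge2$, one has $\||A|-|B|\|_p\le Cp\|A-B\|_p$~\cite{CMPS}. Apply this with $p=\ln(2d)$ to the Hermitian dilations of $K_i$ and $\sqrt{M_i}U_i$. It gives $\|(K_iK_i^\dagger)^{1/2}-\sqrt{M_i}\|\le Cd\ln d/\sqrt\tau$.

Hence $\sum_i\ket i\otimes(K_iK_i^\dagger)^{1/2}$ is within $\beta=C\sqrt k\,d\ln d/\sqrt\tau$ of the L\"uders isometry $\sum_i\ket i\otimes\sqrt{M_i}$. Its polar part is a known isometry within $2\beta$ of the L\"uders isometry. Using it in all $q$ queries changes the output distribution by at most $2q\beta$. Take $\tau=Cq^2kd^2\ln^2d$ with $C$ large, and abort if more than $2\tau$ queries are drawn.
\end{proof}

\subsection{The upper bounds in Theorem~\ref{thm:sharp}}

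\emph{Reduction.} Choose independent uniform signs $s_i$, and put $A=\sum_is_iM_i$. Relabelling outcome $i$ as $s_i$ simulates a query to $A$. The number $v=\mathrm{Tr}(A^2)/d$ lies in $[0,1]$ and has mean $\cS_2$. It therefore suffices to estimate $v$, for $O(\epsilon^{-2})$ choices of signs, with arbitrarily small constant error and failure probability. The upper bound of Theorem~\ref{thm:hier} does this with $O(d)$ parallel queries.

For the adaptive bound, put $D=2d$ and $H=U(A\oplus-A)U^\dagger$ with $U$ Haar random. Then $\mathrm{Tr}H=0$ and $\mathrm{Tr}(H^2)=vD$, and one query to $A$ simulates one query to $H$. Let $m_0$ be the largest power of two not exceeding $D^{1/3}$. For a large constant $\kappa$, set
\begin{equation}
J=\lfloor\tfrac14\log_2m_0\rfloor,\qquad T=\lceil\kappa D/\sqrt{\ln D}\rceil,\qquad\tau=T/J .
\end{equation}

\emph{Protocol.} Start from a fixed subspace $\cV_0$ of dimension $m_0$. Stage $j=0,\dots,J-1$ receives a subspace $\cV_j$ of dimension $m=2^{-j}m_0\ge m_0^{3/4}$, and proceeds as follows.
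\begin{enumerate}
\item Split $\cV_j$ into two orthogonal halves. Apply Lemma~\ref{lem:read} with probes in $\cV_j$. Let $G^{(1)},G^{(2)}$ be the two blocks of rows of the matrix for outcome $+$.
\item Put $B=c_0G^{(1)}G^{(2)\dagger}/\sqrt\tau$, with $c_0$ a small absolute constant. If $\|B\|>1$, replace $B$ by $0$.
\item Take a singular value decomposition $B=\sum_{i=1}^{m/2}b_i|u_i\rangle\langle w_i|$, and draw independent signs $\xi_i$ with means $b_i$. Let $\cV_{j+1}$ be the span of the vectors $u_i+\xi_iw_i$.
\end{enumerate}
Let $\mu_j$ be the mean of $H$ in the maximally mixed state on $\cV_j$. Estimate $\mu_J$ with $T$ more queries, and output this estimate times $4D/(c_0\sqrt{JT})$. With probability $1-o(1)$ the stages use at most $2T$ queries, and we abort otherwise.

\emph{The subspaces are typical.} Let $\Delta$ be the block of $H$ between the two halves in a given stage. We claim that, for a large constant $C'$, with probability $1-o(1)$ all stages satisfy
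\begin{equation}\label{eq:typ}
\Big|\|\Delta\|_2-\frac m2\sqrt{v/D}\Big|\le C'\sqrt{m_0/D},\qquad
\Big(\sum_i|\langle u_i|H|w_i\rangle|^2\Big)^{1/2}\le C'\sqrt{m_0/D}.
\end{equation}
First run the protocol against a fair coin, so that all its subspaces and bases are independent of $U$. For orthonormal $u,w$, we have $\E|\langle u|H|w\rangle|^2=vD/(D^2-1)$. Both norms in Eq.~\eqref{eq:typ} are $2$-Lipschitz in $U$. By (F1), Eq.~\eqref{eq:typ} then fails with probability at most $4Je^{-4m_0}$.

Now use the true device. With probability $1-o(1)$, the compression of $H$ to $\cV_0$ has norm $h\le C\sqrt{m_0/D}$. Fix such a $U$, and fix the numbers of queries, with total at most $2T$. Failure of Eq.~\eqref{eq:typ} is then an event determined by the record of the protocol, and all probes lie in $\cV_0$. By Eq.~\eqref{eq:change}, its probability is at most $(1+h^2)^T\le e^{m_0}$ times the square root of its probability for the coin. Averaging over $U$ proves the claim.

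\emph{The bias accumulates.} Write the matrix from Lemma~\ref{lem:read} as $\sqrt{\tau/m}\,Y+Z$, where $\|Y\|\le1$. Then
\begin{equation}
G^{(1)}G^{(2)\dagger}=\frac\tau{2m}\Delta+\Xi,\qquad
\Xi=\sqrt{\tau/m}\,\big(Y^{(1)}Z^{(2)\dagger}+Z^{(1)}Y^{(2)\dagger}\big)+Z^{(1)}Z^{(2)\dagger}.
\end{equation}
We have $\|\Delta\|\le h$, $m_0\le m^2\le\tau\le D$, and $\|Z\|\le C\sqrt m$ except with probability $e^{-m}$. So this matrix has norm at most $C\sqrt\tau$, and with probability $1-o(1)$ no $B$ is replaced. In that case, with $h_i=\mathrm{Re}\langle u_i|H|w_i\rangle$,
\begin{equation}
\mu_{j+1}-\mu_j=\frac2m\sum_i\xi_ih_i
=\frac{c_0\sqrt\tau}{m^2}\|\Delta\|_2^2+\frac{2c_0}{m\sqrt\tau}\mathrm{Re}\,\mathrm{Tr}(\Xi^\dagger\Delta)+\frac2m\sum_i(\xi_i-b_i)h_i .
\end{equation}
By Eq.~\eqref{eq:typ}, the first term is $c_0\sqrt\tau\,(v+o(1))/(4D)$.

Given $H$ and the earlier stages, $\mathrm{Tr}(\Xi^\dagger\Delta)$ has mean zero and variance $O(\tau\|\Delta\|_2^2/m)$. So the second term has conditional variance $O(1/(mD))$ when the first bound in Eq.~\eqref{eq:typ} holds. Given also $B$, the third term has mean zero, and variance $O(m_0/(m^2D))$ when the second bound holds. Both variances are $O(m_0^{-1/2}/D)$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ these terms are at most $m_0^{-1/8}/\sqrt D=o(\sqrt\tau/D)$ in absolute value in every stage. The same holds for $\mu_0$, which has mean zero and variance $O(1/(m_0D))$ by (F1).

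Therefore $\mu_J=c_0\sqrt{JT}\,(v+o(1))/(4D)$ with probability $1-o(1)$. The last $T$ queries add an error of standard deviation at most $4D/(c_0T\sqrt J)=O(1/\kappa)$ to the output. Taking $\kappa$ large completes the proof. \hfill$\square$

\section{Derivative bounds for general protocols}\label{app:der}

\subsection{Signed sums of swaps}

Consider $d$-dimensional registers $E_1,\dots,E_n,E_*$ and an arbitrary register $W$. Families $u=(u_x)_{x\in\{\pm1\}^n}$ of vectors on these registers form a Hilbert space with $\langle u,v\rangle=\E_x\langle u_x|v_x\rangle$. For $I\subseteq[n]$, define
\begin{equation}
\rho(u)=\E_x\,|x\rangle\langle x|\otimes\mathrm{Tr}_W|u_x\rangle\langle u_x|,\qquad
X_I=\sum_{t\in I}x_t\,\SW_t ,
\end{equation}
where $\SW_t$ exchanges $E_t$ and $E_*$. Call a state $\E_x|x\rangle\langle x|\otimes\Gamma_x$ on the signs and $E_1\cdots E_n$ causal if $(\Gamma_x)$ is causal.

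The next lemma says that $X_I$ behaves like an operator of norm $\sqrt{|I|}$, up to a logarithm, even if $E_*$ is prepared after all signs are known.

\begin{lemma}[Products of swap sums]\label{lem:swap}
Let $n\le T$, $p<r$ and $L=2r\ln(dT)$. Suppose that $\mathrm{Tr}_{E_*}\rho(u)$ is a causal state. Then, for all contractions $B_0,\dots,B_p$ on $E_*$ and all $I_1,\dots,I_p\subseteq[n]$,
\begin{equation}
\|B_pX_{I_p}\cdots B_1X_{I_1}B_0u\|^2\le\prod_{h=1}^p16L|I_h| .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary norm.} Let $\|v\|_*$ be the least $a\ge0$ such that $\rho(v)\le a^2\,\omega\otimes\I/d$ for some causal state $\omega$. Causal states form a compact convex set, and $\rho(v+w)\le(a+b)(\rho(v)/a+\rho(w)/b)$ for $a,b>0$. So $\|\cdot\|_*$ is a norm. It dominates $\|\cdot\|$, and contractions on $E_*$ do not increase it.

If a register $Q$ has dimension $q$, every positive operator satisfies $\rho\le q^2\,\mathrm{Tr}_Q\rho\otimes\I/q$, as one sees by twirling $Q$ with its $q^2$ Weyl operators. Taking $Q=E_*$ gives $\|u\|_*\le d$. Now take $Q=E_tE_*$. The operator $x_t\SW_t$ does not change $\mathrm{Tr}_Q\rho(v)$, and replacing $E_t$ by a maximally mixed state preserves causality. Hence $\|x_t\SW_tv\|_*\le d^2\|v\|_*$, and
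\begin{equation}\label{eq:crude}
\|X_Iv\|_*\le Td^2\|v\|_* .
\end{equation}

\emph{Step 2: an entropy bound.} This step is a chain rule argument of the kind used for random access codes~\cite{Nayak}. Let $\|v\|=1$ and $\sigma=\rho(v)$. Choose $\nu=\omega\otimes\I/d$ with $\omega$ causal and $\sigma\le\|v\|_*^2\,\nu$. The relative entropy then obeys $D(\sigma\|\nu)\le2\ln\|v\|_*$.

Let $\sigma_t$ be the marginal on $x_{\le t}E_{\le t}E_*$, and let $\sigma_t^-$ be the marginal on $x_{<t}E_{\le t}E_*$. Define $\nu_t,\nu_t^-$ likewise. Causality says that $\nu_t=\nu_t^-\otimes\I/2$. Put $g_t=D(\sigma_t\|\sigma_t^-\otimes\I/2)$. By data processing,
\begin{equation}
D(\sigma_t\|\nu_t)=g_t+D(\sigma_t^-\|\nu_t^-)\ge g_t+D(\sigma_{t-1}\|\nu_{t-1}).
\end{equation}
Thus $\sum_tg_t\le2\ln\|v\|_*$. The observable $x_t\SW_t$ has mean zero in $\sigma_t^-\otimes\I/2$, so Pinsker's inequality bounds its mean in $\sigma$ by $\sqrt{2g_t}$ in absolute value. Cauchy--Schwarz now gives $|\langle v,X_Iv\rangle|\le2\sqrt{|I|\ln\|v\|_*}$.

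If instead $\|v\|=a\le1$ and $\|v\|_*\le e^L$, rescaling gives $|\langle v,X_Iv\rangle|\le2a^2\sqrt{|I|(L-\ln a)}\le2\sqrt{|I|L}$, because $L\ge1$. Applying this to $(v\pm w)/2$ yields
\begin{equation}\label{eq:pol}
\mathrm{Re}\langle w,X_Iv\rangle\le4\sqrt{|I|L}\qquad\text{whenever }\|v\|,\|w\|\le1\text{ and }\|v\|_*,\|w\|_*\le e^L .
\end{equation}

\emph{Step 3: iteration.} We may assume that no $I_h$ is empty. Put $u^{(0)}=u$ and $u^{(h)}=X_{I_h}B_{h-1}u^{(h-1)}/(4\sqrt{|I_h|L})$. By Eq.~\eqref{eq:crude}, $\|u^{(h)}\|_*\le d(Td^2)^h\le e^L$. Suppose that $\|u^{(h-1)}\|\le1$ but $\|u^{(h)}\|>1$. Then Eq.~\eqref{eq:pol} applies to $v=B_{h-1}u^{(h-1)}$ and $w=u^{(h)}/\|u^{(h)}\|$. It gives $\|u^{(h)}\|\le1$, a contradiction. By induction, $\|u^{(p)}\|\le1$.
\end{proof}

\subsection{Cyclic derivatives}

Let $H_1,\dots,H_\ell$ be Hermitian contractions, and consider the POVM
\begin{equation}\label{eq:povm}
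M_{j,s}=\frac{\I+sH_j}{2\ell},\qquad j\in[\ell],\quad s=\pm1 .
\end{equation}
The indices $j_1,\dots,j_T$ returned by $T$ queries are independent and uniform, whatever the probes. We may therefore draw them in advance. The acceptance probability $f(H_1,\dots,H_\ell)$ is the average over these indices of expressions of the form \eqref{eq:f}, with $H_{j_t}$ in slot $t$ and a causal family for each index sequence. We call any such average a \emph{$T$-query polynomial}.

We regard $f$ as a polynomial in the complex entries of the $H_j$. Let $\partial_j$ be the matrix of commuting derivatives $(\partial_j)_{ab}=\partial/\partial(H_j)_{ba}$, so that $\mathrm{Tr}(B\partial_j)$ is the derivative in direction $B$. In products with other matrices, $\partial_j$ acts only on $f$.

We record a crude bound:
\begin{equation}\label{eq:partial}
\text{at Hermitian contractions, every partial derivative of $f$ of order $p$ has modulus at most }(2T)^p .
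\end{equation}
To see this, allow a different observable in each slot. The acceptance probability is affine in each slot and lies in $[0,1]$ for Hermitian contractions. Every matrix unit equals $B+\mathrm iB'$ for Hermitian contractions $B,B'$, and there are at most $T^p$ choices of slots.

\begin{lemma}[Cyclic derivative bound]\label{lem:cyc}
Let $f$ be a $T$-query polynomial, $r\ge2$ and $0<\delta<1$. If $\|H_j\|\le1-\delta$ for all $j$, and the $B_{j,h}$ are contractions, then
\begin{equation}
\Big|\sum_j\mathrm{Tr}(B_{j,1}\partial_j\cdots B_{j,r}\partial_j)f(H)\Big|
\le\Big(\frac r\delta\Big)^r\sqrt T\Big(\frac{32\,T\ln(dT)}\ell\Big)^{(r-1)/2}.
\end{equation}
For parallel protocols and $r=2$, the factor $\ln(dT)$ can be omitted.
\end{lemma}

\begin{proof}
We first move to the origin. For each index sequence, modify the protocol as follows. With probability $\delta$, probe $t$ goes to the device. Otherwise the protocol measures the probe itself, using the known observable $H_{j_t}/(1-\delta)$, and makes an idle query. The result is a $T$-query polynomial $A\mapsto f(H+\delta A)$, which is parallel if $f$ is. So it suffices to prove the bound at $H=0$ without the factor $\delta^{-r}$.

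Differentiating slot $t$ by $(\partial_j)_{ab}$, with $j=j_t$, inserts $x_t|b\rangle\langle a|$. If $E_*$ carries the matrix indices, $\partial_j$ thus inserts $x_t\SW_t$. The quantity to bound is therefore the average of $\langle\Psi_x|O\otimes\Pi_x|\Psi_x\rangle$, where
\begin{equation}
O=\sum_j\ \sum_{\substack{t_1,\dots,t_r\text{ distinct}\\ j_{t_1}=\dots=j_{t_r}=j}}
x_{t_1}\cdots x_{t_r}\,\mathrm{Tr}_{E_*}\big(B_{j,1}\SW_{t_1}\cdots B_{j,r}\SW_{t_r}\big).
\end{equation}
Give each time $t$ an independent uniform label $b_t\in[r]$. Then $O=r^r\E_bO_b$, where $O_b$ keeps the tuples with $b_{t_h}=h$ for all $h$.

Group the tuples of $O_b$ by their latest time $t$. If $P$ and $Q$ act on $E_*$ and on disjoint sets of earlier registers, then $\mathrm{Tr}_{E_*}(P\,\SW_tQ)$ equals $QP$ with $E_*$ renamed $E_t$. Hence $O_b=\sum_tx_tW_t$. Here $W_t$ is a product as in Lemma~\ref{lem:swap}, with $n=t-1$, with $E_t$ in the role of $E_*$, and with the $r-1$ sets
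\begin{equation}
I_{t,h}=\{s<t:\ j_s=j_t,\ b_s=h\},\qquad h\ne b_t .
\end{equation}
For $s\le t$, causality shows that $\mathrm{Tr}(\Gamma_xW_s^\dagger W_t)$ depends only on $x_{<t}$. Averaging over $x_t$ shows that the vectors $x_tW_t\Psi$ are pairwise orthogonal. To compute $\|W_t\Psi\|$, we may also fix $x_{\ge t}$ and include the later registers in the memory. Lemma~\ref{lem:swap} then gives
\begin{equation}
\|O_b\Psi\|^2=\sum_t\|W_t\Psi\|^2\le\sum_t\prod_{h\ne b_t}16L|I_{t,h}| .
\end{equation}
The product $\prod_h|I_{t,h}|$ counts tuples of distinct times with prescribed indices and labels. Its mean is at most $(T/r\ell)^{r-1}$. Cauchy--Schwarz and $L=2r\ln(dT)$ give the stated bound.

For a parallel protocol, $\Psi_x$ can be taken independent of $x$. Then $\|X_IB\Psi\|^2\le|I|$, because the cross terms average to zero. For $r=2$, this replaces Lemma~\ref{lem:swap}.
\end{proof}

\section{Lower bounds from classical outcomes}\label{app:low}

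\subsection{The hard families}

Let $r\le\ln d$ be even and $\ell=\lfloor k/2\rfloor$. For odd $k$, we append a zero operator to the POVM. Put $\delta=1/(4r^2)$ and $a=1-2\delta$, and let $(\ln d)^{-4}\le\eta\le\delta/2$. Let $N$ be the largest multiple of $r$ with $C_0\sqrt{N/d}\le\eta$. Then $\alpha:=N/d=\Theta(\eta^2)$.

For $\varphi\in[0,\pi]$, let $K=K(\varphi)$ be the $N\times N$ diagonal matrix with entries $a\cos((2\pi i+\varphi)/r)$, $i\in[r]$, each repeated $N/r$ times. Write $\langle g(y)\rangle_\varphi=\mathrm{Tr}\,g(K)/N$. Since $r$ is even, the spectrum of $K$ is symmetric about zero. If $Y_n$ is a sum of $n$ independent uniform signs, expanding the cosine gives
\begin{equation}\label{eq:mom}
\langle y^n\rangle_\varphi=a^n\sum_{m\in\mathbb Z}\Pr[Y_n=mr]\,e^{\mathrm im\varphi}.
\end{equation}
This is constant for $n<r$. With $K'=dK/d\varphi$, we obtain
\begin{equation}\label{eq:match}
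\mathrm{Tr}(K'K^{p-1})=0\qquad(1\le p<r).
\end{equation}

Let $\cF_\varphi$ be the set of POVMs \eqref{eq:povm} with $H_j=V_jK(\varphi)V_j^\dagger$, where the $V_j$ are $d\times N$ matrices with $\|V_j^\dagger V_j-\I\|\le2\eta$. For these, $\|H_j\|\le(1+2\eta)a\le1-\delta$. By the polar decomposition, the spectrum of $H_j$ consists of $d-N$ zeros and the spectrum of $|V_j|K|V_j|$. By Weyl's inequality, the latter is within $5\eta$ of the spectrum of $K$.

\begin{theorem}[Indistinguishability of the hard families]\label{thm:ind}
A protocol that distinguishes $\cF_0$ from $\cF_\pi$ from outcome queries, with error at most $1/3$ on every member, makes at least $cr^{-6}(\ell d^2/\ln d)^{1-1/r}$ queries.
\end{theorem}

\begin{proof}
We may assume $T\le d^4$. Let the $V_j$ be independent Gaussian matrices as in (F2). Let $\chi$ be the function of $\max_j\|V_j^\dagger V_j-\I\|$ that equals $1$ up to $\eta$, vanishes beyond $2\eta$, and is linear in between. It is $O(1/\eta)$-Lipschitz in the $V_j$. Outside an event of probability $\ell e^{-N}$, it equals $1$ and has zero gradient. Let $f$ be the acceptance probability, and put $F(\varphi)=\E[\chi f(H)]$. By assumption, $|F(\pi)-F(0)|\ge1/3-o(1)$.

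Define
\begin{equation}
\Phi_p=\sum_j\E\big[\chi\,\mathrm{Tr}(V_jK'K^{p-1}V_j^\dagger\,\partial_j^{\,p})f\big],
\end{equation}
so that $F'=\Phi_1$. Fix $j$, and let $v$ be column $i$ of $V_j$. Gaussian integration by parts reads $\E[\bar v_bg]=d^{-1}\E[\partial g/\partial v_b]$. For a polynomial $g$ in $H$, the chain rule gives $\partial g/\partial v_b=K_{ii}\sum_e\bar v_e(\partial_j)_{eb}\,g$. Therefore
\begin{equation}
\E\big[\chi\,v^\dagger\partial_j^{\,p}v\,f\big]
=\frac1d\E\big[\chi\,\mathrm{Tr}(\partial_j^{\,p})f\big]
+\frac{K_{ii}}d\E\big[\chi\,v^\dagger\partial_j^{\,p+1}v\,f\big]
+\frac1d\sum_b\E\Big[\frac{\partial\chi}{\partial v_b}(\partial_j^{\,p}v)_bf\Big].
\end{equation}
Multiply by $K'_{ii}K_{ii}^{p-1}$, and sum over $i$ and $j$. For $p<r$, the first term cancels by Eq.~\eqref{eq:match}. The second gives $\Phi_{p+1}/d$. By Eq.~\eqref{eq:partial}, the third contributes at most $d^{O(r)}e^{-N}$ in modulus. Since $r\le\ln d$ and $N=\Omega(d/\ln^8d)$, we get $F'=d^{1-r}\Phi_r+o(1)$, uniformly in all parameters.

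On the support of $\chi$, the matrices $V_jK'K^{r-1}V_j^\dagger$ are contractions. Lemma~\ref{lem:cyc} thus bounds the integrand of $\Phi_r$ pointwise, and
\begin{equation}
\frac13-o(1)\le\pi(4r^3)^r\sqrt T\Big(\frac{160\,T\ln d}{\ell d^2}\Big)^{(r-1)/2}.
\end{equation}
Solving for $T$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The function $\sqrt{1\pm y}$ is $r$-Lipschitz on $[-1+\delta,1-\delta]$. So every member of $\cF_\varphi$ satisfies
\begin{equation}
\cG=\frac1{2\ell}\sum_{j,s}\Big(\frac1d\mathrm{Tr}\sqrt{\I+sH_j}\Big)^2
=1+2\alpha\big(\langle\sqrt{1-y}\rangle_\varphi-1\big)+O(\alpha r\eta+\alpha^2).
\end{equation}
Write $\sqrt{1-y}=1-\sum_{n\ge1}\beta_ny^n$, where $\beta_n\ge cn^{-3/2}$. By Eq.~\eqref{eq:mom}, $\langle y^n\rangle_0-\langle y^n\rangle_\pi\ge4a^n\Pr[Y_n=r]$ for all $n$. For even $n\in[r^2,2r^2]$, we have $a^n\ge1/4$, and Stirling's formula gives $\Pr[Y_n=r]\ge c/r$. Summing over these $n$ yields
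\begin{equation}
\langle\sqrt{1-y}\rangle_\pi-\langle\sqrt{1-y}\rangle_0\ge c_1r^{-2}
\end{equation}
for an absolute $c_1>0$. Take $\eta=c_2r^{-3}$ with $c_2$ a sufficiently small absolute constant. Then every value of $\cG$ on $\cF_\pi$ exceeds every value on $\cF_0$ by at least $c_1\alpha r^{-2}=\Omega(r^{-8})$. An estimator with error $cr^{-8}$ distinguishes the families, and Theorem~\ref{thm:ind} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:hier}]
Take $\ell=1$. On $\cF_\varphi$,
\begin{equation}
\cS_r=2^{1-r}\big(1-\alpha+\alpha\langle(1+y)^r\rangle_\varphi\big)+O(\alpha r\eta).
\end{equation}
By Eq.~\eqref{eq:mom}, $\langle(1+y)^r\rangle_0-\langle(1+y)^r\rangle_\pi=4(a/2)^r$. For $\eta$ small in terms of $r$, the values on the two families are separated by a constant depending only on $r$. Theorem~\ref{thm:ind} applies again.
\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:sharp}}

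It suffices to treat Definition~\ref{def}. Zero operators can be appended to reach any $k$. For odd $d$, we add one direction on which the device is a fair coin, which changes $\cS_2$ by $O(1/d)$.

Let $R=2P-\I$. A successful protocol has $|\E f(R)-f(0)|\ge1/3$. Let $Q:\mathbb C^d\to\mathbb C^n$ keep the first $n=\lfloor cd\rfloor$ coordinates, and put $H=QRQ^\dagger$. By (F1), for small $c$ we have $\|H\|\le1/2$ except with probability $e^{-n}$. We may assume $T\le n$, since otherwise both bounds hold.

\emph{Reduction to dimension $n$.} Since $T\le n$, the permutation operators on $(\mathbb C^n)^{\otimes T}$ are linearly independent. For an operator $A$ on $(\mathbb C^d)^{\otimes T}$, let $A'$ be the unique element of their span with $\mathrm{Tr}(A'\pi)=\mathrm{Tr}(A\pi)$ for all permutations $\pi$. If $A\ge0$, then $\mathrm{Tr}(A'B^\dagger B)\ge0$ for every $B$ in the span. The span is a $*$-algebra containing $A'$, so $A'\ge0$.

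The marginal of $A'$ on the first $t$ registers lies in the span of the permutations of those registers. It is therefore determined by the corresponding marginal of $A$. Hence $(A_x',\Gamma_x')$ describes a protocol in dimension $n$, which is parallel if the original is.

By Schur--Weyl duality, $\E\bigotimes_t(\I+x_tR)$ is a linear combination of permutations. Its compression $\E\bigotimes_t(\I+x_tH)$ is the same combination. So the new acceptance probability, which we again call $f$, satisfies $|\E f(H)-f(0)|\ge1/3$.

\emph{Interpolation.} Put $F(\theta)=\E f(\theta H)$ and $\tilde\partial=Q^\dagger\partial Q$. With all derivatives evaluated at $\theta H$, we have $F'(\theta)=\E\,\mathrm{Tr}(R\tilde\partial)f$. Let $(O_b)$ be an orthonormal basis of the Hermitian $d\times d$ matrices. The law of $R$ is invariant under $R\mapsto e^{\mathrm isO_b}Re^{-\mathrm isO_b}$. Differentiating the mean of $\mathrm{Tr}(\mathrm i[O_b,R]\tilde\partial)f$ along this flow gives
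\begin{equation}
\E\,\mathrm{Tr}\big([O_b,[O_b,R]]\tilde\partial\big)f=-\theta\,\E\big(\mathrm{Tr}(O_b[R,\tilde\partial])\big)^2f .
\end{equation}
Sum over $b$. Since $\mathrm{Tr}R=0$, we have $\sum_b[O_b,[O_b,R]]=2dR$. Using also $R^2=\I$, we obtain
\begin{equation}
F'(\theta)=-\frac\theta{2d}\E\,\mathrm{Tr}\big([R,\tilde\partial]^2\big)f
=\frac\theta d\,\E\big[\mathrm{Tr}(\partial^2)f-\mathrm{Tr}(H\partial H\partial)f\big].
\end{equation}
When $\|H\|\le1/2$, apply Lemma~\ref{lem:cyc} with $r=2$, $\ell=1$ and $\delta=1/2$. Otherwise apply Eq.~\eqref{eq:partial}. Integrating over $\theta\in[0,1]$ gives
\begin{equation}
\frac13\le\frac{CT\sqrt{\ln d}}d+d^{O(1)}e^{-n}.
\end{equation}
Thus $T=\Omega(d/\sqrt{\ln d})$. For parallel protocols the logarithm is absent, and $T=\Omega(d)$. \hfill$\square$

\end{document}
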